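# The zeros of the difference between the empirical distribution function and its concave majorant converge at rate $n^{-1/6}$

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a sample from a decreasing density $f$, the difference between the empirical distribution function and its least concave majorant, rescaled around an interior point $t$, is known to converge weakly to a stationary process. We determine how far this convergence extends to the zeros of the difference, which are the jump locations of the Grenander estimator. Suppose that $f'$ is Lipschitz near $t$ and that $f'(t)<0$. On a rescaled window $[0,T]$ with $T\ge1$, the total variation distance between the laws of the two zero sets has exact order $\min(1,Tn^{-1/6})$. For $T\to\infty$ we also find its asymptotic value. The obstruction is that short segments of the concave majorant reveal that they contain a whole number of observations.

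## 1 Introduction

Let $F_n$ be the empirical distribution function of independent observations $X_1,\dots,X_n$ from a non-increasing density $f$ on $[0,1]$, and write $\hat F_n$ for its least concave majorant. Fix $t\in(0,1)$. Throughout we assume

(A) $f$ has a Lipschitz continuous derivative in a neighbourhood of $t$, and $f'(t)<0$.

With $c_1=(|f'(t)|/(2f(t)^2))^{1/3}$ and $c_2=(4f(t)/f'(t)^2)^{1/3}$, define
$$\zeta_{nt}(s)=c_1n^{2/3}(\hat F_n-F_n)(t+c_2sn^{-1/3}),\qquad t+c_2sn^{-1/3}\in(0,1).\tag{1.1}$$
Let $W$ be standard two-sided Brownian motion, and let $\zeta$ be the least concave majorant of $W(s)-s^2$ minus that process.

The study of $\hat F_n-F_n$ goes back to KIEFER AND WOLFOWITZ (1976). WANG (1994) obtained the limit law at one point, and KULIKOV AND LOPUHAÄ (2006) proved that $\zeta_{nt}$ converges weakly to $\zeta$ on compact intervals. Global distances were treated in KULIKOV AND LOPUHAÄ (2008), and other models in LOPUHAÄ AND MUSTA (2018). The vertices of the two majorants were studied in GROENEBOOM (1985, 1989, 2011), the last paper giving a central limit theorem for their number. The closest quantitative result that we know is that of HAN AND KATO (2022), who obtain the Berry–Esseen rate $n^{-1/3}$, up to logarithms, for isotonic regression at one point.

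We ask whether the theorem of Kulikov and Lopuhaä can be strengthened to convergence in total variation, and on how long a window. For whole paths this is impossible, because $\zeta_{nt}$ has jumps and $\zeta$ has none. This objection does not apply to the zero sets $\mathcal Z_n=\{\zeta_{nt}=0\}$ and $\mathcal Z=\{\zeta=0\}$, which divide the two processes into excursions. Put
$$\Delta_n(T)=d_{TV}\big(\mathcal Z_n\cap[0,T],\ \mathcal Z\cap[0,T]\big),$$
where $d_{TV}$ is the total variation distance between the laws. Theorem 4.1 shows that under (A), for large $n$ and all $T\ge1$,
$$c\min(1,Tn^{-1/6})\le\Delta_n(T)\le C\min(1,Tn^{-1/6}).\tag{1.2}$$
It also gives a function $\Phi$, with $0<\Phi<1$ on $(0,\infty)$ and $\Phi(\infty)=1$, such that $\Delta_n(T_n)\sim\Phi(c_1^{1/2}T_nn^{-1/6})$ whenever $T_n\to\infty$. Thus $\zeta_{nt}$ and $\zeta$ can be coupled to have exactly the same zeros on $[0,T_n]$, with probability tending to one, if and only if $T_n=o(n^{1/6})$. On a fixed window the rate is $n^{-1/6}$, not $n^{-1/3}$.

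The reason is as follows. A segment of $\hat F_n$ near $x$ that contains $k$ observations has length $k/(n\cdot\text{slope})$, and its slope is $f(x)+O_p(n^{-1/3})$. If $k$ is small compared with $n^{1/3}$, then $nf(x)$ times the length is nearly an integer. A fraction of order $n^{-1/6}$ of all segments is this short, and the limit process has no such structure.

Section 2 collects properties of the vertices in the limit. In Section 3 we show that the empirical vertex process is, with high probability, exactly the limiting one with its jumps rounded. In particular, on a fixed window of slopes the *values* of the Grenander estimator converge in total variation with error at most $n^{-1/3}$, up to logarithms. The effect of the rounding on the zeros is computed in Section 4.

## 2 Basic properties of the vertices

Put
$$\varepsilon=c_1n^{-1/3},\qquad K=\lceil\log^4(1/\varepsilon)\rceil .$$
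We take $n$ large, and $c,C$ denote positive constants depending only on $f$ and $t$. We write $O^*(u)$ for a quantity bounded in absolute value by $CK^Cu$, and call a quantity *negligible* if it is $O(e^{-cK})$. It then remains negligible after multiplication by $\exp(C\log^3(1/\varepsilon))$. Unless stated otherwise $1\le T\le\varepsilon^{-2/3}$, and bounds are uniform in $T$.

Let $V(a)$ be the largest maximizer of $W(s)-(s-a)^2$. We use the following results of GROENEBOOM (1989), restated in Section 2 of GROENEBOOM (2011).

- The process $V(a)-a$ is stationary and strongly mixing.
- $V(0)$ has density $\frac12g(x)g(-x)$, and $P\{|V(0)|>x\}\le Ce^{-cx^3}$.
- $V$ is a non-decreasing Markov pure jump process. When $V(a)=a+y$, it jumps by $\ell$ at rate $2\ell p(\ell)g(y+\ell)/g(y)\,d\ell$.

Here $p(\ell)=2\sum_j\exp(2^{1/3}\tilde a_j\ell)$, where the $\tilde a_j$ are the zeros of the Airy function. The function $g$ is smooth and positive, and is asymptotic to a multiple of an exponential at $-\infty$. It is log-concave (BALABDAOUI AND WELLNER (2014), Proposition 2.2). With $A(z)=\mathrm{Ai}(2^{-1/3}z)$ and $z$ imaginary,
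$$\int e^{zy}g(y)\,dy=\frac{2^{1/3}}{A(z)},\qquad\int_0^\infty e^{-z\ell}\ell p(\ell)\,d\ell=2\frac{A'(z)^2}{A(z)^2}-z.\tag{2.1}$$
The range of $V$ is $\mathcal Z$, since $\zeta>0$ inside each segment of the majorant. For Brownian motion on a compact interval this positivity is in BALABDAOUI AND PITMAN (2011), and the Cameron–Martin theorem transfers it.

Let $\psi$ be the Laplace transform of the area under a standard Brownian excursion. By log-convexity, $|\psi'/\psi|\le C$. Define
$$\rho(\ell)=\sqrt{2/(\pi\ell)},\qquad w_\gamma(y,\ell)=\gamma\rho(\ell)\,\psi(2\gamma\ell^{3/2})\exp\Big(-2\gamma^2\int_y^{y+\ell}s^2\,ds\Big).$$
The formula of DARLING (1983) and LOUCHARD (1984) states that $2\ell p(\ell)=\rho(\ell)\psi(2\ell^{3/2})$.

A *path* on $[\alpha,\beta]$ is a non-decreasing right-continuous step function $\omega$. We describe it by its initial value $\tau_0$, jump times $a_1<\dots<a_m$ and jump sizes $\ell_1,\dots,\ell_m$, and put $\tau_i=\tau_0+\ell_1+\dots+\ell_i$. Densities of paths refer to Lebesgue measure in these coordinates, summed over $m$.

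A path is *regular* if $|\omega(a)-a|\le K$ for all $a$, and it has at most $K^3$ jumps in each $[j,j+1]$, $j\in\mathbb Z$. Its jump sizes and the lengths of its intervals of constancy are then at most $2K$.

**Lemma 2.1** *Let $h(y)=e^{2y^3/3}g(y)$.*

1. *When $V(a)=a+y$, the total jump rate is $h'(y)/h(y)\le C(1+y^2)$, and jumps of size $\ell\le1$ have rate at most $C\ell^{-1/2}d\ell$. The density of $V(0)$ is at least $\exp(-C(1+|x|^3))$.*
2. *The path of $V$ on $[\alpha,\beta]$ has density*
$$q(\omega)=\tfrac12\,h(\alpha-\tau_0)\,h(\tau_m-\beta)\prod_{i=1}^mw_1(\tau_{i-1}-a_i,\ell_i).\tag{2.2}$$
3. *If $\beta-\alpha=O^*(T)$, then outside a negligible event this path is regular and satisfies $|V(a)-a|\le K/2$.*

**Proof:** Let $\phi(y)$ be the total rate. By (2.1) and $A''=zA/2$, the functions $\phi g$ and $2y^2g+g'$ have the same Fourier transform. Hence $\phi=h'/h$. Log-concavity and the behaviour at $-\infty$ give $g'/g\le C$. Part 1 follows, since $g(x)g(-x)=h(x)h(-x)$.

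The jump rate equals $w_1(y,\ell)h(y+\ell)/h(y)$. The probability of staying at $x$ from time $a$ to time $b$ is $h(x-b)/h(x-a)$. The product of these factors and the initial density telescopes to (2.2).

For part 3, use the tail bound at integer times and monotonicity. As long as $|V(a)-a|\le K$ the jump rate is at most $CK^2$, so a Poisson tail bound controls the number of jumps. ■

The next two lemmas describe what the zeros reveal about the slopes. Let $\mathcal Y=\mathcal Z-V(0)$.

**Lemma 2.2** *The stationary set $\mathcal Z$ has finite intensity, and $-V(0)$ has a conditional density $\chi(\cdot\,|\,\mathcal Y)$ given $\mathcal Y$. The function*
$$\Gamma(\mathcal Y,x,u)=\frac1x\sum_{i\in\mathbb Z}\chi\Big(\frac{u+i}x\,\Big|\,\mathcal Y\Big),\qquad x>0,\ 0\le u<1,\tag{2.3}$$
*which is the conditional density of the fractional part of $-xV(0)$, satisfies $E\int_0^1|\Gamma(\mathcal Y,x,u)-1|\,du\le C/x$.*

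**Proof:** Put $I_y=\{b:V(b)=y\}$ and $V^y=V(y+\cdot)-y$. The law of $(V^{V(b)},b-V(b))$ does not depend on $b$. Multiplying by $1\{V(b)\in[0,1]\}$ and integrating over $b$, we obtain for measurable $H\ge0$
$$EH(V^{V(0)},-V(0))=E\sum_{y\in\mathcal Z\cap[0,1]}\int_{I_y}H(V^y,b-y)\,db.$$
So, given $V^{V(0)}$, the variable $-V(0)$ is uniform on an interval of length $|I_{V(0)}|$. The same formula shows that the intensity of $\mathcal Z$ is
$$E|I_{V(0)}|^{-1}=E\int_0^1|I_{V(b)}|^{-1}db\le1+E\phi(V(0))<\infty.$$
If $\xi$ is uniform on an interval of length $d$, the density of the fractional part of $x\xi$ differs from one by at most $1/(xd)$. Now condition on $\mathcal Y$, which is the range of $V^{V(0)}$. ■

**Lemma 2.3** *Fix $\nu\ge1$. Let $b_1,\dots,b_\nu$ be uniform on $[0,T]$, independent of each other and of $V$. Put $y_j=V(b_j)$ and $\xi_j=b_j-y_j$. Redraw the $\xi_j$, conditionally independently given $(\mathcal Z,y_1,\dots,y_\nu)$, from the densities $\chi(\cdot\,|\,\mathcal Z-y_j)$. As $T\to\infty$, this changes the law of $(\mathcal Z,(y_j,\xi_j)_{j\le\nu})$ by $o(1)$ in total variation.*

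**Proof:** This is a conditional mixing property of the kind studied in VAN HANDEL (2009). Monotonicity allows a direct proof here.

Given $V(b)$, the past and the future of $V$ are independent. They determine the parts of $\mathcal Z$ below and above $V(b)$, respectively, so they remain independent given $(\mathcal Z,V(b))$. Thus, given $\mathcal Z$, the process $V$ is a Markov chain on the countable set $\mathcal Z$.

Let $V'$ be a conditionally independent copy. Both processes pass through $\mathcal Z$ one point at a time. If they never meet on $[0,\infty)$, then $V-V'$ has constant sign there, and
$$\Big|\int_0^D(V-V')\Big|\ge\int_0^D\min\big\{1,\operatorname{dist}(V(b),\mathcal Z\setminus\{V(b)\})\big\}\,db.$$
By the ergodic theorem the left side is $o(D)$, whereas the right side grows linearly. Hence the probability that $V$ and $V'$ do not meet in a given interval of length $D$ tends to zero as $D\to\infty$.

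Switching from $V$ to $V'$ at their first meeting on a finite grid preserves the conditional law. Apply this between consecutive $b_j$ and refine the grid. Since $\min_{i\ne j}|b_i-b_j|\to\infty$ in probability, the conditional law of the pairs $(y_j,\xi_j)$ given $\mathcal Z$ is within $o(1)$, in expected total variation, of the product of its marginals.

It remains to treat one pair. The variable $(\mathcal Z-y_j,\xi_j)$ is independent of $b_j$ and is distributed as $(\mathcal Y,-V(0))$. Since $y_j=b_j-\xi_j$, the law of $(\mathcal Z-y_j,\xi_j,y_j)$ is within $E|V(0)|/T$ of a law under which the last coordinate is uniform and independent of the first two. Under that law, redrawing changes nothing. ■

## 3 Brownian approximation by rounding

Let $N$ be the counting function of the points $n^{1/3}(X_i-t)/c_2$. Their intensity is
$$\lambda(s)=\varepsilon^{-2}f(t+c_2sn^{-1/3})/f(t).$$
We use this formula on $[-7K,T+7K]$, and extend $\lambda$ continuously by constants outside. On this interval, by (A),
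$$\varepsilon^2\lambda=1+O^*(T\varepsilon),\qquad\varepsilon\lambda'=-2+O^*(T\varepsilon),\qquad|\lambda'(a)-\lambda'(b)|\le C|a-b|.\tag{3.1}$$
From now on
$$[\alpha,\beta]=[-5K,T+5K],\qquad I=[-2K,T+2K].$$
For $a\in[\alpha,\beta]$, let $V_n(a)$ be the largest maximizer of $N(s)-\lambda(a)s$ over the rescaled unit interval. The jump times $a$ of $V_n$ give the values $f(t+c_2an^{-1/3})$ of the Grenander estimator. Almost surely, between its initial and final values, the range of $V_n$ coincides with $\mathcal Z_n$. A jump at time $a$ is a multiple of $1/\lambda(a)$, so we define
$$[\ell]_a=\lceil\lambda(a)\ell\rceil/\lambda(a).$$
By the *Poisson model* we mean that $N$ is replaced by a Poisson process on $\mathbb R$ with intensity $\lambda$.

**Lemma 3.1** *Passing to the Poisson model changes the law of $V_n$ on $[\alpha,\beta]$ by $O^*(T\varepsilon)$ in total variation. In that model, outside a negligible event, $V_n$ is regular and satisfies $|V_n(a)-a|\le K/2$. Moreover, $P\{|V_n(a)-a|>\log(1/\varepsilon)\}=O(\varepsilon)$ for $a=\alpha,\beta$.*

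**Proof:** Take a Poisson process with any non-increasing intensity that equals $\lambda$ on $[-7K,T+7K]$, and let $\Lambda$ be its mean measure. Let $1\le x\le K$ and $\delta=\varepsilon x/2$. If $V_n(a)>a+x$, then $N(a,s]\ge\lambda(a)(s-a)$ for some $s>a+x$, while $\Lambda(a,s]\le(1-\delta)\lambda(a)(s-a)$. The mean one martingale
$$(1-\delta)^{-N(a,s]}\exp\{-\delta\Lambda(a,s]/(1-\delta)\}$$
then exceeds $e^{cx^3}$. The left side is treated in the same way, with $-\delta$ in place of $\delta$. Hence
$$P\{|V_n(a)-a|>x\}\le2e^{-cx^3}.$$
For the original sample, conditioning on a total of $n$ points costs a factor $C\sqrt n$.

By monotonicity, the stated bounds on $|V_n(a)-a|$ follow. Moreover, in both models $V_n$ is determined by the points in $[-7K,T+7K]$, outside a negligible event. The binomial–Poisson coupling matches these points, with failure probability at most the chance $O^*(T\varepsilon)$ that one observation falls there.

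Finally, a vertex in a unit interval is also a vertex of the majorant of $N$ restricted to that interval. For a homogeneous process with $k$ points in the interval, the number of points that are vertices is distributed as the number of cycles of a uniform permutation of $k$ elements (SPARRE ANDERSEN (1954)). Its generating function at 2 is $k+1$. So the probability of more than $K$ vertices is negligible. By (3.1), the likelihood ratio of $N$ on that interval, with respect to the homogeneous process with its initial rate, has bounded second moment. The Cauchy–Schwarz inequality transfers the bound to $N$, and regularity follows. ■

For $z>0$ and $k=\lceil z\rceil$, put $J(z)=\sqrt{2\pi z}\,k^ke^{-k}/k!$. Stirling's bounds give
$$0\le1-J(z)\le C\min(1,1/z).\tag{3.2}$$
Also put $\gamma(a)=|\lambda'(a)|/(2\sqrt{\lambda(a)})=1+O^*(T\varepsilon)$. The next lemma is an inhomogeneous version of the classical factorization over segments, for which see SPARRE ANDERSEN (1954) and GROENEBOOM AND PYKE (1983).

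**Lemma 3.2** *In the Poisson model, describe $V_n$ by $\tau_0$, the $a_i$, and the integers $k_i=\lambda(a_i)\ell_i$. With respect to Lebesgue and counting measure, its density is*
$$L(\tau_0)R(\tau_m)\prod_{i=1}^m\frac{w^{(n)}(\tau_{i-1},a_i,k_i)}{\lambda(a_i)}.$$
*Here $L$ is non-increasing, and $R(y)\le R(y+d)\le R(y)e^{d(\lambda(y)-\lambda(\infty))}$ for $d\ge0$. If $\ell=k/\lambda(a)$ and $[\tau,\tau+\ell]\subset[a-2K,a+2K]$, then*
$$w^{(n)}(\tau,a,k)=J(k)\,w_{\gamma(a)}(\tau-a,\ell)\,e^{O^*(\varepsilon)}.\tag{3.3}$$

**Proof:** Up to null sets, a given path occurs precisely when $N$ lies below the broken line with slopes $\lambda(\alpha),\lambda(a_1),\dots,\lambda(a_m),\lambda(\beta)$ and touches it at its corners $\tau_0,\dots,\tau_m$. By Mecke's formula and independence on disjoint intervals, the density factorizes. The outer factors are
$$L(x)=\lambda(x)P\{1+N(x-s,x)\ge\lambda(\alpha)s\text{ for all }s>0\},$$
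$$R(y)=P\{N(y,y+s]<\lambda(\beta)s\text{ for all }s>0\}.$$
Both are monotone because $\lambda$ is. The process seen from $y$ is distributed as the process seen from $y+d$ plus an independent Poisson process of total mass at most $d(\lambda(y)-\lambda(\infty))$. Requiring the latter to be empty gives the upper bound on $R(y+d)$.

The points of one segment are $\tau+\ell u_j$, where $u_1<\dots<u_k=1$ and $u_j\ge j/k$. Of the $k$ cyclic shifts of the spacings, almost surely exactly one satisfies these inequalities. So this polytope has volume $1/k!$. Put $v=\log(\lambda/\lambda(a))$. Since $d\ell=\ell|\lambda'(a)|\,da/\lambda(a)$, we find
$$w^{(n)}(\tau,a,k)=|\lambda'(a)|\frac{k^ke^{-k}}{k!}\,E\exp\Big\{\sum_{j=1}^kv(\tau+\ell u_j)-\lambda(a)\int_\tau^{\tau+\ell}(e^v-1)\Big\},$$
where $(u_j)$ is uniform on the polytope.

Let $Y(s)=\lambda(a)(s-\tau)-N(\tau,s]$. It is non-negative on the segment and vanishes at both ends. Integration by parts turns the exponent into
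$$-\lambda(a)\int(e^v-1-v)+\int v'Y.$$
By (3.1), $v'=(\lambda'(a)/\lambda(a))(1+O^*(\varepsilon))$ on $[a-2K,a+2K]$. So the first term is $-2\gamma(a)^2\int_\tau^{\tau+\ell}(s-a)^2ds+O^*(\varepsilon)$. The second lies between $-\theta_+B_k$ and $-\theta_-B_k$, where $B_k=(\ell\sqrt k)^{-1}\int Y$ and $\theta_\pm=2\gamma(a)\ell^{3/2}(1+O^*(\varepsilon))$ are deterministic.

By the same cyclic shift, $B_k$ is distributed as $\sup E_k-\int_0^1E_k$, where $E_k$ is the uniform empirical process of size $k$. This functional of a Brownian bridge $B$ has Laplace transform $\psi$ (VERVAAT (1979)). KOMLÓS, MAJOR AND TUSNÁDY (1975) give a coupling with
$$P\{\sqrt k\,\|E_k-B\|_\infty>C\log k+x\}\le Ce^{-cx}.$$
Take $x=K^2$. Since $\theta_\pm/\sqrt k=O^*(\varepsilon)$ and $\psi(\theta_\pm)\ge\exp(-CK^{3/2})$, we get
$$Ee^{-\theta_\pm B_k}=\psi(2\gamma(a)\ell^{3/2})e^{O^*(\varepsilon)}.$$
Finally, $|\lambda'(a)|(2\pi k)^{-1/2}=\gamma(a)\rho(\ell)$, which proves (3.3). ■

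**Theorem 3.1** *Suppose that (A) holds and $1\le T\le\varepsilon^{-2/3}$. The sample and $V$ can be coupled so that, outside an event of probability at most $CT^{3/2}n^{-1/3}(\log n)^C$, the following hold on $I$. The paths $V_n$ and $V$ have the same initial value and the same jump times, and whenever $V$ jumps by $\ell$ at time $a$, the path $V_n$ jumps by $[\ell]_a$.*

**Proof:** By Lemma 3.1 we may use the Poisson model. Let $G$ be the set of regular paths on $[\alpha,\beta]$.

*Step 1: undoing the rounding.* Replace each jump size $k_i/\lambda(a_i)$ of $V_n$ by $(k_i-U_i)/\lambda(a_i)$, with independent uniform $U_i\in(0,1)$, keeping the value at one time $b$ fixed. Let $\tilde q_b$ be the density of the resulting path. By Lemma 3.2,
$$\tilde q_b(\omega)=L(\tau_0')R(\tau_m')\prod_iw^{(n)}\big(\tau'_{i-1},a_i,\lceil\lambda(a_i)\ell_i\rceil\big),$$
where primes refer to the path with jump sizes $[\ell_i]_{a_i}$ that agrees with $\omega$ at $b$. By Lemma 3.1, $G^c$ is negligible under $\tilde q_b$.

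On $G$ we have $m=O^*(T)$ and $\tau'_i-\tau_i=O^*(T\varepsilon^2)$. Also $\tau'_0\le\tau_0$, with equality if $b=\alpha$. Hence on $G$
$$\tilde q_b=L(\tau_0')R(\tau_m)\,\mathcal J\,e^{S+O^*(T\varepsilon)}\prod_iw_1(\tau_{i-1}-a_i,\ell_i),\tag{3.4}$$
where
$$\mathcal J=\prod_iJ(\lambda(a_i)\ell_i),\qquad S=\sum_i\log\frac{w_{\gamma(a_i)}}{w_1}(\tau_{i-1}-a_i,\ell_i).$$
Since $L$ is non-increasing, $\tilde q_{-2K}\ge e^{-O^*(T\varepsilon)}\tilde q_\alpha$ on $G$. So these two laws are within $O^*(T\varepsilon)$ of each other. It therefore suffices to show that the laws of the path on $I$ under $\tilde q_\alpha$ and under $q$ are within $O^*(T^{3/2}\varepsilon)$.

We remove $L$ and $R$ by conditioning on $\partial=(\tau_0,\tau_m)$. Expectations below refer to $V$.

*Step 2: the term $S$.* Let $S_j$ be the contribution to $S$ of the jump times in $(j,j+1]\cap[\alpha,\beta]$, computed with $V$ replaced by the maximizer over $[j-K,j+1+K]$. Put $S_j=0$ if this is not a regular path there. Then $S=S^*:=\sum_jS_j$ on $G$.

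Each $S_j$ is $O^*(T\varepsilon)$, and the $S_j$ split into $2K+2$ families of independent variables. The inequalities of Hölder and Hoeffding give
$$Ee^{\theta(S^*-ES^*)}\le e^{\theta^2\delta_n^2}\quad(\theta\in\mathbb R),\qquad\delta_n=O^*(T^{3/2}\varepsilon).$$
We may assume $K\delta_n\le1$, since otherwise there is nothing to prove. By the Chernoff and Cauchy–Schwarz inequalities,
$$\Xi=1_{G^c}+|e^{S^*-ES^*}-1|\,1\{|S^*-ES^*|>K\delta_n\}$$
has negligible mean. By (2.2) and (3.4), we can write $1_G\tilde q_\alpha=H(\partial)Xq$ for some function $H$, where
$$|X-1|\le(1-\mathcal J)1_G+C\,\Xi+O^*(T^{3/2}\varepsilon).\tag{3.5}$$

*Step 3: the term $\mathcal J$.* We claim that, uniformly in $\partial$ and $\eta>0$,
$$E\big[1_G\,\#\{i:\ell_i\le\eta\}\,\big|\,\partial\big]=O^*(T\sqrt\eta).\tag{3.6}$$
This is trivial for $\eta>K^{-2}$. For smaller $\eta$, note that the conditional density is proportional to $\prod w_1$. Delete a jump of size $\ell\le\eta$ and add $\ell$ to the next jump, or to the previous one if there is no next. This preserves $\partial$.

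If the merged jump has size $u$, then on $G$ the ratio of the old density to the new one is at most $C\rho(\ell)\sqrt{u/(u-\ell)}$. Its integral over $0<\ell<\min(\eta,u)$ is at most $C\sqrt\eta$. For a given new path, the possible deleted times have total length at most $2(\beta-\alpha)$. This proves (3.6).

Now use (3.2) and $\min(1,\varepsilon^2/\ell)=\varepsilon^2\int_{\varepsilon^2}^\infty\eta^{-2}1\{\ell\le\eta\}\,d\eta$ to obtain
$$E[(1-\mathcal J)1_G\,|\,\partial]=O^*(T\varepsilon).\tag{3.7}$$

*Step 4: the boundary values.* On $G$, the variables $V(\alpha)$, $V|_I$ and $V(\beta)$ coincide with functions of the increments of $W$ on three disjoint intervals. Their joint law is thus at negligible distance from the product of their laws. Let $\mathcal B$ be the set of values of $\partial$ for which either $E[\Xi\,|\,\partial]>\varepsilon$, or the conditional law of $V|_I$ is further than $\varepsilon$ from its unconditional law. By Markov's inequality $\mathcal B$ is negligible under the law of $\partial$, and hence under the product of the laws of $V(\alpha)$ and $V(\beta)$.

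On the square $|\tau_0-\alpha|,|\tau_m-\beta|\le1+\log(1/\varepsilon)$, this product has density at least $\exp(-C\log^3(1/\varepsilon))$. So the part of $\mathcal B$ in the square has negligible Lebesgue measure.

Under $\tilde q_\alpha$ the square has probability $1-O(\varepsilon)$, and the density of $\partial$ on it is at most $(\sup\lambda)^2$. Indeed, $\tau_0$ is a point of $N$, and $U_m$ gives $\tau_m$ a conditional density bounded by $\sup\lambda$. Therefore $\mathcal B$ has probability $O(\varepsilon)$ under $\tilde q_\alpha$.

Given $G$ and $\partial$, the law $\tilde q_\alpha$ has density $X/E[X\,|\,\partial]$ with respect to the conditional law of $V$ given $\partial$. The distance between these two laws is at most $E[\,|X-1|\,|\,\partial]$. For $\partial\notin\mathcal B$ this is $O^*(T^{3/2}\varepsilon)$, by (3.5) and (3.7). The theorem follows. ■

## 4 Convergence in total variation

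Fix $r_0\ge1$ and suppose for now that
$$T\ge1,\qquad r:=T\sqrt\varepsilon\le r_0 .$$
The constants in $O^*$ may now depend on $r_0$. We write $X\approx Y$ if $d_{TV}(X,Y)=O^*(T\varepsilon^{5/8})$, which is $o(r)$. The error in Theorem 3.1 is within this bound. Random sets are always compared after intersection with $[0,T]$.

Put $\eta_0=\varepsilon^{3/4}$. For $0\le\eta\le\eta_0$, form $\mathcal Z^\eta$ from the range of $V$ on $I$ by moving $\tau_i$ to $\tau_{i-1}+[\ell_i]_{a_i}$ whenever $\ell_i\le\eta$. Note that $\mathcal Z^0\approx\mathcal Z$. The first lemma says that only the rounding of short jumps can be seen in the zeros.

**Lemma 4.1** $\mathcal Z_n\approx\mathcal Z^{\eta_0}$.

**Proof:** Call a jump short if its size is at most $\eta_0$, and long otherwise. Let $G_1$ be the set of regular paths on $I$ such that

(a) no short jump is followed by a jump of size at most $\sqrt\varepsilon$;

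(b) $a_{i+1}-a_i>\varepsilon/\ell_i$ for every long jump, where $a_{m+1}=T+2K$.

By the Markov property and Lemma 2.1, $V$ is regular and violates (a) with probability $O^*(T\eta_0^{1/2}\varepsilon^{1/4})$. For (b) the corresponding probability is $O^*(T\varepsilon\int_{\eta_0}^1\ell^{-3/2}d\ell)$. Both are $O^*(T\varepsilon^{5/8})$.

Use the coordinates $\sigma_i=\lambda(a_i)$, and define a map $\Theta$ on $G_1$, keeping $\tau_0$ fixed, in two stages. First transform each long jump by
$$(\ell,\sigma)\mapsto(k/\sigma,\ \sigma z/k),\qquad z=\sigma\ell,\quad k=\lceil z\rceil .$$
This keeps $z$ fixed and translates $\log\ell$ by a function of $z$, so it is invertible and preserves $d\ell\,d\sigma$. Then, for each short jump $i<m$, add $[\ell_i]_{a_i}-\ell_i$ to the size of jump $i+1$, which is long by (a).

Short jumps are unchanged and long jumps remain long. Hence $\Theta$ is injective and preserves Lebesgue measure in these coordinates. The time of a long jump increases by at most $\varepsilon/\ell_i$, so by (b) the image is again a path on $I$.

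The sizes of long jumps change by $O(\varepsilon^2)$, and the $\tau_i$ by $O^*(T\varepsilon^2)$. Since the derivative of $\log w_1(y,\ell)$ in $y$ is $O^*(\ell)$, each factor of the density $q/\prod_i|\lambda'(a_i)|$ changes by a factor $e^{O^*(\varepsilon)}$. Thus the image under $\Theta$ of the law of $V$ on $G_1$ is at most $e^{O^*(T\varepsilon)}$ times the law of $V$. It follows that $\Theta(V)\approx V$.

Applied to $\Theta(V)$, the operation defining $\mathcal Z^{\eta_0}$ gives exactly the points $\tau_0+\sum_{j\le i}[\ell_j]_{a_j}$. Theorem 3.1 completes the proof. ■

**Lemma 4.2** *Let $0\le\eta'\le\eta\le\eta_0$. Let $\mathcal Z^\circ$ be $\mathcal Z$ without the right endpoints of its gaps of length at most $\eta$. Let $\Pi=\{(b_j,l_j)\}$ be a Poisson process on $I\times(0,\eta]$ with intensity $\rho(l)\,db\,dl$, independent of $V$. Put $y_j=V(b_j)$ and $l'_j=[l_j]_{b_j}$. Then*
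$$\mathcal Z^{\eta'}\approx\mathcal Z^\circ\cup\{y_j+l'_j:l_j\le\eta'\}\cup\{y_j+l_j:l_j>\eta'\}.$$
*Outside an event of probability $O^*(T\varepsilon^{5/8})$, the $y_j$ in $[0,T]$ are distinct and further than $\sqrt\varepsilon$ from all other points of $\mathcal Z$.*

**Proof:** Take a fixed regular path with $m_0$ jumps of size at most $\sqrt\varepsilon$. Consider the event that two $b_j$ fall in the same interval of constancy, or that one falls in an interval adjacent to such a jump. Its probability is
$$O^*(T\eta+m_0\sqrt\eta).\tag{4.1}$$
For $V$ we have $Em_0=O^*(T\varepsilon^{1/4})$, so (4.1) has mean $O^*(T\varepsilon^{5/8})$. This proves the last assertion.

In this proof, short means of size at most $\eta$. For a path $\omega$ on $I$, form $\omega^\circ$ by deleting each short jump and adding its size to the next jump, if there is one. Let $\Pi(\omega)$ record the times and sizes of the short jumps. Let $G_2$ be the set of paths with no two consecutive short jumps, for which $\omega^\circ$ is regular and all merged jumps exceed $\sqrt\varepsilon$. By Lemma 2.1 and the bound for (a), $P\{V\notin G_2\}=O^*(T\varepsilon^{5/8})$.

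On $G_2$, the change of coordinates $\omega\mapsto(\omega^\circ,\Pi(\omega))$ is injective with Jacobian one. Since $\eta/\sqrt\varepsilon\le\varepsilon^{1/4}$, (2.2) gives
$$q(\omega)=q(\omega^\circ)\prod_{(b,l)\in\Pi(\omega)}\rho(l)\,e^{O^*(\varepsilon^{1/4})}.$$
So, given $G_2$ and $V^\circ$, the density of $\Pi(V)$ with respect to the law of $\Pi$ is proportional to $1_{\mathcal A}\exp(O^*(\varepsilon^{1/4})\#\Pi)$. Here $\mathcal A$ is the set of configurations whose insertion into $V^\circ$ gives a path in $G_2$.

The Poisson probability of $\mathcal A^c$ is bounded by (4.1) for $V^\circ$, whose value of $m_0$ is at most that of $V$. Also, $\#\Pi$ is Poisson with mean $O^*(T\varepsilon^{3/8})$. Hence $(V^\circ,\Pi(V))\approx(V^\circ,\Pi)$.

A short jump $(b,l)$ starts from $V^\circ(b)$. By (4.1) again, we may replace $V^\circ(b_j)$ by $V(b_j)$ for the independent process $\Pi$. This gives the first assertion. ■

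We need the intensity of the rounded lengths. Suppose that $(b,l)$ has intensity $\chi(b)\rho(l)$ on $I\times(\eta',\eta]$. For each integer $k$, change variables from $b$ to $k/\lambda(b)$. By (3.1), the intensity of $[l]_b$ at a point $l\in(\eta'+2\varepsilon^2,\eta]$ is
$$\rho(l)\,\big(1+O^*(T\varepsilon)+O(\varepsilon^2/l)\big)\,\frac{\varepsilon}{2l}\sum_{b\in I:\ \lambda(b)l\in\mathbb Z}\chi(b).\tag{4.2}$$

**Lemma 4.3** *For fixed $M\ge1$ and $\eta=M\varepsilon/2$,*
$$d_{TV}(\mathcal Z^{\eta_0},\mathcal Z^\eta)\le Cr/\sqrt M+o(r),$$
*where $C$ depends neither on $M$ nor on $r_0$.*

**Proof:** Represent both sets by Lemma 4.2, with upper threshold $\eta_0$, and condition on $V$. For $y\in\mathcal Z\cap[-1,T]$, let $I_y=\{b\in I:V(b)=y\}$. The lengths $l_j>\eta$ attached to $y$ form a Poisson process with intensity $|I_y|\rho(l)$. Their rounded values form a Poisson process with the same total mass, whose intensity is given by (4.2) with $\chi=1_{I_y}$.

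The sum in (4.2) then equals $(2l/\varepsilon)|I_y|(1+O^*(T\varepsilon))+O(1)$. The interval $(\eta,\eta+2\varepsilon^2]$ has $\rho$-mass $O(\varepsilon^{3/2})$. Therefore the $L_1$-distance between the two intensities is at most
$$C\int_\eta^\infty\rho(l)\frac\varepsilon l\,dl+|I_y|\,O^*(T\varepsilon\sqrt{\eta_0})\le C\sqrt{\varepsilon/M}+|I_y|\,O^*(\varepsilon^{7/8}).$$
This bounds the total variation distance between the two Poisson processes. Now sum over $y$, using $\sum_y|I_y|\le|I|$ and the finite intensity of $\mathcal Z$. ■

To state the main result, let $\mu$ be the product of the law of $\mathcal Y$, the measure $(\pi x)^{-1/2}dx$ on $(0,\infty)$, and Lebesgue measure on $[0,1)$. With $\Gamma$ from (2.3), define
$$\Phi(r)=d_{TV}\big(\mathrm{Poisson}(r\mu),\ \mathrm{Poisson}(r\Gamma\mu)\big),\qquad\kappa=\tfrac12\int|\Gamma-1|\,d\mu,\tag{4.3}$$
where $\mathrm{Poisson}(\cdot)$ is the Poisson process with the given intensity. Neither $\Phi$ nor $\kappa$ depends on $f$ or $t$. Let $\Phi_M$ and $\kappa_M$ be the same quantities with $\mu$ restricted to $x\le M$.

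**Lemma 4.4** *We have $0<\kappa<\infty$ and $0\le\Phi(r)-\Phi_M(r)\le Cr/\sqrt M$. The function $\Phi$ is non-decreasing, with $0<\Phi(r)<1$ for $r>0$. Moreover, $\Phi(r)\sim\kappa r$ as $r\downarrow0$, and $\Phi(r)\to1$ as $r\to\infty$.*

**Proof:** By Lemma 2.2, $\int_{x>M}|\Gamma-1|\,d\mu\le C/\sqrt M$. This gives $\kappa<\infty$ and the bound on $\Phi-\Phi_M$. For small $x$ the fractional part of $-xV(0)$ is not uniform, so $\kappa>0$ and $\Phi>0$. On $x\le M$ the two intensities have the same finite mass, so $\Phi_M(r)=\kappa_Mr+O(Mr^2)$. Hence $\Phi(r)\sim\kappa r$.

On $x\le M$, both laws charge the empty configuration. On $x>M$, their distance is less than one if $M$ is large. So the two laws are not singular, and $\Phi(r)<1$. Monotonicity follows by thinning. The limit at infinity follows by counting the points in a set to which $\mu$ and $\Gamma\mu$ give different finite masses. ■

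**Theorem 4.1** *Let $f$ be a non-increasing density on $[0,1]$ that satisfies (A) at $t\in(0,1)$.*

1. *There are positive constants $c$, $C$ and $n_0$ such that for all $n\ge n_0$ and $T\ge1$,*
$$c\min(1,Tn^{-1/6})\le\Delta_n(T)\le C\min(1,Tn^{-1/6}).$$
2. *If $T_n\to\infty$, then $\Delta_n(T_n)/\Phi(c_1^{1/2}T_nn^{-1/6})\to1$.*

*In particular, for $T_n\ge1$, we have $\Delta_n(T_n)\to0$ if and only if $T_nn^{-1/6}\to0$, and $\Delta_n(T_n)\to1$ if and only if $T_nn^{-1/6}\to\infty$.*

**Proof:** Suppose first that $r\le r_0$. Fix $M\ge1$, take $\eta=M\varepsilon/2$, and use the notation of Lemma 4.2. We need two identities. With $x=2l/\varepsilon$,
$$\rho(l)\,dl=\sqrt\varepsilon\,(\pi x)^{-1/2}dx.$$
By stationarity, for Borel sets $B$ and $u\ge0$,
$$\int_{\mathbb R}P\{V(b)\in B,\ |V(b)-b|\ge u\}\,db=|B|\,P\{|V(0)|\ge u\}.\tag{4.4}$$
For $B=[0,T]$, the contribution of $b\notin I$ is negligible.

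Define
$$\mathcal O=\big(\mathcal Z^\circ\cap[0,T],\ \{(y_j,l_j):y_j\in[0,T]\}\big),$$
and define $\mathcal O'$ in the same way with $l_j'$ in place of $l_j$. Outside an event of probability $o(r)$, the last assertion of Lemma 4.2 holds, all $l_j'\le\eta$, and no $y_j$ is within $\eta$ of $0$ or $T$. The inserted gaps in $[0,T]$ are then precisely the gaps of length at most $\eta$. So the sets in Lemma 4.2 with $\eta'=0$ and $\eta'=\eta$ determine, and are determined by, $\mathcal O$ and $\mathcal O'$ respectively, through the same maps. Lemmas 4.1–4.3 now give
$$|\Delta_n(T)-d_{TV}(\mathcal O,\mathcal O')|\le Cr/\sqrt M+o(r).\tag{4.5}$$

*Part 1.* Since $\Delta_n$ is non-decreasing in $T$, we may suppose $r\le1$. By (4.4), the expected number of $y_j\in[0,T]$ is at most $2r\sqrt{M/\pi}$. Taking $M=1$ in (4.5) gives the upper bound.

For the lower bound fix $x_0\in(0,1)$, and put $r_1=2r\sqrt{x_0/\pi}$. Let $\mathcal E$ be the event that some observed pair $(y,l)$ has $l\le x_0\varepsilon/2$ and fractional part of $\lambda(y)l$ in $[1/4,3/4]$.

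For $\mathcal O$, this fractional part is asymptotically uniform, because $\lambda(y)l=x\varepsilon\lambda(y)/2$ and $\varepsilon\lambda(y)\to\infty$. So the number of such pairs has mean $r_1(\frac12+o(1))$. Its second factorial moment is at most $Cr_1^2$, since by Minkowski's inequality the Lebesgue measure of $\{b:V(b)\in[0,T]\}$ has $L_2$-norm at most $T+C$. Hence
$$P\{\mathcal O\in\mathcal E\}\ge r_1\big(\tfrac12-Cr_1-o(1)\big).$$
For $\mathcal O'$, the number $\lambda(b_j)l'_j$ is an integer. If $l_j'\le x_0\varepsilon/2$, it differs from $\lambda(y_j)l'_j$ by at most $2x_0|b_j-y_j|$. By (4.4),
$$P\{\mathcal O'\in\mathcal E\}\le r_1P\{|V(0)|\ge1/(8x_0)\}.$$
For a small $x_0$ that does not depend on $M$, and large $n$, the two probabilities differ by at least $r_1/4$. Taking $M$ large in (4.5) proves the lower bound.

*Part 2.* Let $T\to\infty$ with $r\le r_0$. Selecting the indices with $b_j\in[0,T]$, instead of those with $y_j\in[0,T]$, changes $\mathcal O$ and $\mathcal O'$ with probability $O(\sqrt{M\varepsilon})=o(r)$. The number of selected indices is then Poisson with mean $2r\sqrt{M/\pi}$. Denote its probabilities by $P_\nu$. Conditioning on this number,
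$$d_{TV}(\mathcal O,\mathcal O')=\sum_{\nu\ge1}P_\nu d_{n,\nu}+o(r),\qquad\Phi_M(r)=\sum_{\nu\ge1}P_\nu d_\nu.$$
Here $d_{n,\nu}$ is the distance when there are $\nu$ independent pairs $(b_j,l_j)$, and
$$d_\nu=E\Big(1-\prod_{j\le\nu}\Gamma(\mathcal Y_j,x_j,U_j)\Big)^+,$$
where the triples are independent with law proportional to $\mu$ on $x\le M$. We show that $d_{n,\nu}\to d_\nu$.

Fix $\delta>0$. By martingale convergence and separability of $L_1$, there are $D<\infty$ and a probability density $\chi_\delta(\cdot\,|\,\mathcal Y)$ with the following properties. It depends only on $\mathcal Y\cap[-D,D]$, it takes finitely many values, each continuous with compact support, and $E\|\chi-\chi_\delta\|_1<\delta$. Define $\Gamma_\delta$ from $\chi_\delta$ by (2.3).

By Lemma 2.3, at a cost of $O(\nu\delta)+o(1)$ we may redraw the differences $b_j-y_j$ conditionally independently from $\chi_\delta(\cdot\,|\,\mathcal Z-y_j)$. With probability tending to one, $\mathcal Z$ and $\mathcal Z^\circ\cap[0,T]$ agree within distance $D$ of each $y_j$. So we may take these densities to be functions of $(\mathcal Z^\circ\cap[0,T],y_1,\dots,y_\nu)$, which is common to $\mathcal O$ and $\mathcal O'$.

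Condition on this common part. If $\lambda(b)l=k$ and $b-y_j$ is bounded, then (3.1) gives $b-y_j=(\lambda(y_j)l-k)/x+o(1)$. By (4.2), the ratio of the conditional densities of $l_j'$ and $l_j$ at $l=x\varepsilon/2$ is therefore
$$\Gamma_\delta\big(\mathcal Z-y_j,\ x,\ \lambda(y_j)l\bmod1\big)+o(1),$$
uniformly for $x$ in compact subsets of $(0,M]$.

Conditionally, the independent pairs $(2l_j/\varepsilon,\ \lambda(y_j)l_j\bmod1)$ converge in law to $(x_j,U_j)$, and $\Gamma_\delta$ is continuous in its last two arguments. Each $\mathcal Z-y_j$ is distributed as $\mathcal Y$. By strong mixing, the finitely valued variables $\chi_\delta(\cdot\,|\,\mathcal Z-y_j)$ are asymptotically independent. It follows that
$$d_{n,\nu}=E\Big(1-\prod_{j\le\nu}\Gamma_\delta(\mathcal Y_j,x_j,U_j)\Big)^++O(\nu\delta)+o(1)=d_\nu+O(\nu\delta)+o(1).$$
Hence $d_{n,\nu}\to d_\nu$.

For fixed $M$ and $r_0$, the numbers $P_\nu/r$ have a summable bound, so $d_{TV}(\mathcal O,\mathcal O')=\Phi_M(r)+o(r)$. Letting $M\to\infty$ in (4.5) and Lemma 4.4, we obtain
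$$\Delta_n(T)=\Phi(r)+o(r)=\Phi(r)(1+o(1)).$$

If $r\to\infty$, then $\Delta_n(T)\ge\Delta_n(r_0/\sqrt\varepsilon)\to\Phi(r_0)$ for every $r_0$, so $\Delta_n(T)\to1$. Passing to subsequences proves part 2. The final assertions follow from parts 1 and 2, monotonicity in $T$, and $\Phi<1$. ■

For bounded $T$, Theorem 4.1 gives the order of $\Delta_n(T)$ but not its asymptotic constant. We have not evaluated $\kappa$, and we do not claim that the bound in Theorem 3.1 is sharp.

## References

- BALABDAOUI, F. AND PITMAN, J. (2011) The distribution of the maximal difference between a Brownian bridge and its concave majorant. *Bernoulli* **17** 466-483.
- BALABDAOUI, F. AND WELLNER, J.A. (2014) Chernoff's density is log-concave. *Bernoulli* **20** 231-244.
- DARLING, D.A. (1983) On the supremum of a certain Gaussian process. *Ann. Probab.* **11** 803-806.
- GROENEBOOM, P. (1985) Estimating a monotone density. *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 539-555.
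- GROENEBOOM, P. (1989) Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* **81** 79-109.
- GROENEBOOM, P. (2011) Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electron. J. Probab.* **16**. arXiv:1011.0028.
- GROENEBOOM, P. AND PYKE, R. (1983) Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* **11** 328-345.
- HAN, Q. AND KATO, K. (2022) Berry–Esseen bounds for Chernoff-type nonstandard asymptotics in isotonic regression. *Ann. Appl. Probab.* **32**. arXiv:1910.09662.
- KIEFER, J. AND WOLFOWITZ, J. (1976) Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. verw. Gebiete* **34** 73-85.
- KOMLÓS, J., MAJOR, P. AND TUSNÁDY, G. (1975) An approximation of partial sums of independent RV's and the sample DF, I. *Z. Wahrsch. verw. Gebiete* **32** 111-131.
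- KULIKOV, V.N. AND LOPUHAÄ, H.P. (2006) The limit process of the difference between the empirical distribution function and its concave majorant. *Statist. Probab. Lett.* **76** 1781-1786.
- KULIKOV, V.N. AND LOPUHAÄ, H.P. (2008) Distribution of global measures of deviation between the empirical distribution function and its concave majorant. *J. Theoret. Probab.* **21** 356-377.
- LOPUHAÄ, H.P. AND MUSTA, E. (2018) The distance between a naive cumulative estimator and its least concave majorant. *Statist. Probab. Lett.* **139**. arXiv:1706.05173.
- LOUCHARD, G. (1984) Kac's formula, Lévy's local time and Brownian excursion. *J. Appl. Probab.* **21** 479-499.
- SPARRE ANDERSEN, E. (1954) On the fluctuations of sums of random variables II. *Math. Scand.* **2** 195-223.
- VAN HANDEL, R. (2009) The stability of conditional Markov processes and Markov chains in random environments. *Ann. Probab.* **37** 1876-1925.
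- VERVAAT, W. (1979) A relation between Brownian bridge and Brownian excursion. *Ann. Probab.* **7** 143-149.
- WANG, Y. (1994) The limit distribution of the concave majorant of an empirical distribution function. *Statist. Probab. Lett.* **20** 81-84.
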